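# The exact worst-case rate of the Mann algorithm in negative curvature, with and without inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the Mann algorithm with a constant weight for a nonexpansive mapping, started within distance $R$ of a fixed point. In flat space it may need order $R^2/\varepsilon^2$ iterations to reach a residual $\varepsilon\le1$. We prove that $O(R/\varepsilon+1/\varepsilon^2)$ iterations suffice on Hadamard manifolds of curvature at most $-1$. We also determine the worst residual after $n$ iterations up to a factor $1+o(1)$, uniformly in $R$. On real hyperbolic spaces we do the same for the inertial Mann algorithm, provided that the inertia lies in the usual Hilbert space range, is switched on once the residual is small, and $R=o(n)$. In this setting inertia can gain a constant factor, but a plain Mann algorithm with another weight is asymptotically at least as good. For $R$ bounded away from zero, inertia governed by the usual summable safeguard gains nothing asymptotically in the worst case.

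**Keywords:** asymptotic regularity; Hadamard manifold; hyperbolic space; inertial Mann method; lower bound

**Mathematics Subject Classification:** 47H09, 47J25, 53C20

## 1. Introduction

Let $F$ be a nonexpansive self-mapping of a Hadamard manifold $M$, and consider the problem of solving
$$x=F(x). \tag{1.1}$$
Mann's averaging method [2] was carried over to this setting by Li, López and Martín-Márquez [3]. In Hilbert spaces, Maingé [4] combined it with the inertial step of Alvarez and Attouch [5]. Khammahawong, Chaipunya and Kumam [1] proposed the Riemannian version. With a constant weight $\gamma\in(0,1)$, it reads
$$y_n=\exp_{x_n}(-\lambda_n\exp_{x_n}^{-1}x_{n-1}),\qquad x_{n+1}=\exp_{y_n}\big((1-\gamma)\exp_{y_n}^{-1}F(y_n)\big). \tag{1.2}$$
They choose the inertia by the safeguard
$$0\le\lambda_n\le\bar\lambda<1,\qquad \lambda_nd^2(x_n,x_{n-1})\le\epsilon_n,\qquad \sum_n\epsilon_n<\infty. \tag{1.3}$$
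Their experiments, one of them in hyperbolic space, show a gain over the Mann algorithm, and they leave the rate of convergence open.

We measure the rate by the residual $r_n=d(y_n,F(y_n))$, assuming that $x_0=x_1$ lies within distance $R$ of a fixed point. Without inertia, the classical estimate $r_n\le R/\sqrt{\gamma(1-\gamma)n}$ holds on every Hadamard manifold; see Leuştean [6] for CAT(0) spaces. In Hilbert spaces the exact worst case is known. For $\gamma=1/2$ it is asymptotically smaller than this estimate by the factor $\sqrt e$, and plane rotations attain it (Gu and Yang [7]; see also Lieder [8]).

For (1.2), Sahu, Sharma and Gautam [9] state an $o(n^{-1/2})$ bound on the best residual. Their Proposition 9 reverses the CAT(0) inequality and therefore fails in the hyperbolic plane. We use neither that proposition nor the related Lemma 3 of [1].

Our purpose is to find the exact rate in negative curvature. For an inertia $\lambda\in[0,1)$, put
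$$\beta=1-\gamma,\qquad \tau=\frac{\beta}{1-\lambda},\qquad \nu=\frac\gamma\beta(1-\lambda)-\frac{\lambda(1+\lambda)}{1-\lambda}=\frac{1-\tau}{\tau}-\frac{2\lambda^2}{1-\lambda}. \tag{1.4}$$
The inequality $\nu>0$ is the usual condition for convergence in Hilbert spaces [10]. Let $E(R)\in(0,1)$ solve $Ee^{1-E}=\tanh^2R$. We prove that, as $n\to\infty$, the worst value of $r_n$ is asymptotic to
$$B_n(R)=\frac{R}{\tau n}\left(\frac{E(R)}{1-e^{-\nu R^2/n}}\right)^{1/2}. \tag{1.5}$$
For $\lambda=0$ this holds over all Hadamard manifolds of curvature at most $-1$, uniformly in $R>0$. For $\lambda>0$ and $\nu>0$ it holds over real hyperbolic spaces, if $R=o(n)$ and the inertia is switched on once the residual falls below a small threshold. In both cases the extremal examples lie in the hyperbolic plane.

For small $R$ and $\lambda=0$, formula (1.5) recovers the Hilbert space constant. For $1\ll R\ll\sqrt n$ it gives $1/(\tau\sqrt{\nu n})$, which no longer depends on $R$. For $R\gg\sqrt n$ it gives $R/(\tau n)$, the order known for anchored methods [11]. Negative curvature is known to obstruct acceleration in geodesically convex optimization [12] and to help under horospherical convexity [13]. Here it helps for every nonexpansive mapping with a fixed point.

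The reason is that a polygon in negative curvature must either turn or make steady radial progress. Turning reduces the residual, while radial progress is limited by $R$. The exact constant needs a further fact: on large scales, nonexpansiveness forces the radial speed to decrease.

Section 2 contains the geometric estimates, and Section 3 the upper and lower bounds. Section 4 applies them to the safeguard and to the choice of parameters. Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension at least two and sectional curvature at most $-1$. We write $\mathbb H^m$ for the hyperbolic space of curvature $-1$, and $a^\pm=\max\{\pm a,0\}$. The following comparison facts are standard [14].

The map $\exp_x^{-1}$ is $1$-Lipschitz, and the distance is convex along pairs of geodesics. Hence $T(y)=\exp_y(\beta\exp_y^{-1}F(y))$ is nonexpansive.

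Fix $z\in M$ and put $\rho=d(\cdot,z)$ and $\psi=\log\cosh\rho$. Along a unit speed geodesic, $f=\cosh\rho$ satisfies $f''\ge f$, with equality in $\mathbb H^m$. Thus $\psi$ is smooth and convex,
$$\|\nabla\psi\|=\tanh\rho=(1-e^{-2\psi})^{1/2},$$
and $\operatorname{Hess}\psi\le1$ in $\mathbb H^m$. For a unit vector $u\in T_xM$ and $t\ge0$, comparison with $f''=f$ gives
$$e^{\psi(\exp_xtu)-\psi(x)}\ge\cosh t+\langle\nabla\psi(x),u\rangle\sinh t. \tag{2.1}$$
If $F(z)=z$ and $r=d(y,F(y))>0$, it also gives $f(T(y))\le f(y)(\sinh\gamma r+\sinh\beta r)/\sinh r$. Equivalently,
$$\psi(T(y))\le\psi(y)-\chi(r),\qquad \chi(r)=\log\frac{\cosh(r/2)}{\cosh((\gamma-\beta)r/2)}=\frac{\beta\gamma}2r^2+O(r^4). \tag{2.2}$$
The function $\chi$ is strictly increasing on $[0,\infty)$.

Given points $x_0,x_1,\dots$, we identify their tangent spaces by parallel transport along the geodesic polygon through them. Put
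$$v_k=\exp_{x_{k-1}}^{-1}x_k,\quad d_k=\|v_k\|,\quad w_k=v_k-v_{k-1},\quad \psi_k=\psi(x_k),\quad p_k=\psi_{k-1}-\psi_k.$$
Write $v_k=d_ku_k$ with $u_k$ a unit vector, arbitrary if $d_k=0$, and let $\theta_k$ be the angle between $u_{k-1}$ and $u_k$. The slopes at the two ends of the $k$th edge are
$$a_k=-\langle\nabla\psi(x_{k-1}),u_k\rangle,\qquad b_k=-\langle\nabla\psi(x_k),u_k\rangle.$$
By convexity, $b_k\le a_k$ and $b_kd_k\le p_k\le a_kd_k$.

The next lemma is a polygonal relative of the classical total curvature estimates in negative curvature; compare [15].

**Lemma 1.** *Every geodesic polygon in $M$ satisfies*
$$a_k-b_k\ge2\tanh(d_k/2)\,(1-|p_k|/d_k)\quad\text{if }d_k>0, \tag{2.3}$$
$$\arcsin a_k-\arcsin b_k\ge\sqrt{(d_k^2-p_k^2)/\cosh d_k}, \tag{2.4}$$
$$|a_k-b_{k-1}|\le|\arcsin a_k-\arcsin b_{k-1}|\le\theta_k\tanh\rho(x_{k-1}). \tag{2.5}$$

*Proof.* For the first two claims, drop the index and assume $d>0$. Then $|p|<d$. Put $c=\sinh p/\sinh d$ and $g=(\cosh d-\cosh p)/\sinh d$. Applying (2.1) from both ends of the edge gives $a\ge c+g$ and $b\le c-g$.

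Since $\cosh p-1\le(|p|/d)(\cosh d-1)$, we obtain (2.3). Since the derivative of $\arcsin$ is convex,
$$\arcsin a-\arcsin b\ge\frac{2g}{\sqrt{1-c^2}}=2\sqrt{\frac{\cosh d-\cosh p}{\cosh d+\cosh p}}\ge\sqrt{\frac{d^2-p^2}{\cosh d}}.$$

Finally, let $\|X\|<1$. On the unit sphere, the gradient of $u\mapsto\arcsin\langle X,u\rangle$ has squared norm $(\|X\|^2-\langle X,u\rangle^2)/(1-\langle X,u\rangle^2)\le\|X\|^2$. This proves (2.5). □

## 3. Main results

**Algorithm 1.** Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $\delta\in(0,1]$, and choose $x_0=x_1$. Run (1.2) with $\lambda_k=0$ up to and including the first index $k_0$ for which $r_{k_0}\le\delta$. Use $\lambda_k=\lambda$ for $k>k_0$.

We consider two settings.

**(A)** $\lambda=0$, and $M$ is any Hadamard manifold of curvature at most $-1$.

**(B)** $\lambda>0$, $\nu>0$, $M=\mathbb H^m$ for some $m\ge2$, and $\delta\le\delta_0$.

The number $\delta_0=\delta_0(\lambda,\gamma)>0$ is fixed in Lemmas 2 and 3. Unless stated otherwise, $F$ is nonexpansive, $F(z)=z$ and $d(x_1,z)\le R$. The letter $C$ denotes constants depending only on $\lambda$ and $\gamma$.

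**Remark 1.** We call a run *reduced* if $x_0=x_1$, $\lambda_k=\lambda$ for all $k$, and, in setting (B), $r_1\le\delta$. In setting (A) every run is reduced. In setting (B), inequality (2.2) gives
$$k_0\le1+R/\chi(\delta),\qquad d(x_{k_0},z)\le R,$$
and from $x_{k_0}$ onward the algorithm performs a reduced run.

### 3.1. Iteration complexity

Put $\mu=\gamma/\beta-\nu/2$. For $k\ge2$, define a corrected speed $S_k\ge0$ by
$$S_k^2=\frac{d_k^2-\lambda d_{k-1}^2}{1-\lambda}+\mu\|w_k\|^2=\Big\|v_k+\frac{\lambda}{1-\lambda}w_k\Big\|^2+\Big(\mu-\frac{\lambda}{(1-\lambda)^2}\Big)\|w_k\|^2.$$
By (1.4), the last coefficient is at least $\nu/2$. So $S_k$ is comparable to $d_k+\|w_k\|$. When $S_k>0$, the ratio $\eta_k=\|w_k\|/S_k$ satisfies
$$\eta_k\le C,\qquad |d_k/S_k-1|\le C\eta_k,\qquad \theta_k\le\eta_k+C\eta_k^2. \tag{3.1}$$
For the last bound, use $\theta_k\le\arcsin(\|w_k\|/d_k)$ when $\eta_k$ is small and $\theta_k\le\pi$ otherwise.

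The Euclidean algebra in the next two lemmas is that of [5, 10], applied first to velocities and then to positions.

**Lemma 2.** *For a reduced run, whether or not $F$ has a fixed point, $\{S_k\}$ is nonincreasing and $S_2\le Cr_1$. Moreover,*
$$S_k^2-S_{k+1}^2\ge\tfrac12(\nu-C\lambda S_k^2)\big(\|w_k\|^2+\|w_{k+1}\|^2\big),\qquad C\lambda S_k^2\le\nu/2\qquad(k\ge2), \tag{3.2}$$
$$\tau r_k\le(1+C\lambda S_{k+1}^2)S_{k+1},\qquad |\tau r_k-d_k|\le C(\|w_{k+1}\|+\lambda S_{k+1}^3)\qquad(k\ge1). \tag{3.3}$$

*Proof.* Since $v_1=0$ and $d_2=\beta r_1$, we have $S_2\le Cr_1$. Put $(v,w,w')=(v_k,w_k,w_{k+1})$ and
$$Q=\|v+\lambda w\|^2-\|v+w'\|^2-\frac\gamma\beta\|w'-\lambda w\|^2.$$
We have
$$\|v+\lambda w\|^2=(1+\lambda)d_k^2-\lambda d_{k-1}^2+\lambda(1+\lambda)\|w\|^2$$
and $\|w'-\lambda w\|^2\ge(1-\lambda)(\|w'\|^2-\lambda\|w\|^2)$. Therefore
$$\frac{Q}{1-\lambda}\le S_k^2-S_{k+1}^2-\frac\nu2\big(\|w\|^2+\|w'\|^2\big). \tag{3.4}$$

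In setting (A), the map $\exp_{x_k}^{-1}$ sends $F(x_{k-1})$ to $\gamma v_k/\beta$ and $F(x_k)$ to $v_{k+1}/\beta$. Hence $\|v_{k+1}-\gamma v_k\|\le\beta d_k$, which says that $Q\ge0$.

In setting (B), consider
$$\Phi=\beta\big[d^2(y_{k-1},y_k)-d^2(F(y_{k-1}),F(y_k))\big]\ge0.$$
Since $F(y_j)=\exp_{y_j}(\beta^{-1}\exp_{y_j}^{-1}x_{j+1})$, the four points are determined by $(v,w,w')\in(T_{x_k}M)^3$. Thus $\Phi$ is a smooth, orthogonally invariant function of these three vectors, and we may compute it in $\mathbb H^3$. It is even, and its quadratic Taylor polynomial is its Euclidean counterpart $Q$. The second derivatives of $\Phi-Q$ are therefore $O(h^2)$ when $h=\|v\|+\|w\|+\|w'\|\le1$.

If $v\neq0$ and $w,w'$ are multiples of $v$, all the points lie on one geodesic and $\Phi=Q$. At $w=w'=0$, the derivatives of $\Phi-Q$ with respect to $w,w'$ in directions normal to $v$ also vanish. This follows from invariance under the map that fixes $v$ and negates $v^\perp$. Taylor's formula in $(w,w')$, and continuity when $v=0$, now give
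$$Q\ge Q-\Phi\ge-Ch^2(\|w\|^2+\|w'\|^2).$$
Since $d_{k+1}\le d(y_{k-1},y_k)\le(1+\lambda)d_k+\lambda d_{k-1}$, we have $h\le CS_k$. For small $\delta_0$, inequality (3.2) follows from (3.4) by induction.

Finally, $\beta r_k=d(\exp_{x_k}\lambda v_k,\exp_{x_k}v_{k+1})$. This equals
$$\|v_{k+1}-\lambda v_k\|=(1-\lambda)\Big\|v_{k+1}+\frac\lambda{1-\lambda}w_{k+1}\Big\|$$
exactly in setting (A), and up to a factor $1+O(S_{k+1}^2)$ in setting (B). This gives (3.3). □

**Lemma 3.** *For a reduced run, put $\Psi_k=2\psi_k-\frac{2\lambda}{1-\lambda}p_k+\mu d_k^2$. Then*
$$\Psi_k-\Psi_{k+1}\ge\frac\nu2(d_k^2+d_{k+1}^2)-C(d_k+d_{k+1})^4, \tag{3.5}$$
$$\rho(x_k)\le R,\qquad \sum_kp_k^-\le C\lambda r_1^2. \tag{3.6}$$
*If $R\le1$, then also $S_k\le CR/\sqrt k$.*

*Proof.* We have
$$\psi(y_k)\le\psi_k-\lambda p_k+\tfrac12\lambda(1+\lambda)d_k^2.$$
This is trivial in (A) and follows from $\operatorname{Hess}\psi\le1$ in (B). Also,
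$$(1-\lambda)(d_{k+1}^2-\lambda d_k^2)\le(d_{k+1}-\lambda d_k)^2\le\beta^2r_k^2\le(d_k+d_{k+1})^2.$$
With (2.2), these inequalities give
$$\frac{2(p_{k+1}-\lambda p_k)}{1-\lambda}\ge\mu(d_{k+1}^2-d_k^2)+\frac\nu2(d_k^2+d_{k+1}^2)-C(d_k+d_{k+1})^4, \tag{3.7}$$
which is (3.5).

In (A), we have $p_{k+1}\ge\chi(r_k)\ge0$, which proves (3.6). If $R\le1$, then $r_k\le2$, so $\sum d_k^2\le C\psi_1$.

In (B), decrease $\delta_0$ so that the quartic term is at most $\frac\nu4(d_k^2+d_{k+1}^2)$. Then $\Psi_k\le\Psi_1=2\psi_1$. Thus $\psi_k\le\lambda\psi_{k-1}+(1-\lambda)\psi_1$, and $\psi_k\le\psi_1$ by induction. As $\Psi_k\ge-C\psi_1$, we again get $\sum d_k^2\le C\psi_1$.

Still in (B), inequality (3.7), the bound $|d_{k+1}-d_k|\le\|w_{k+1}\|$ and Young's inequality give $p_{k+1}^-\le\lambda p_k^-+C\|w_{k+1}\|^2$. Summing and using (3.2) proves (3.6).

In both settings, if $R\le1$, then $(k-1)S_k^2\le\sum_{j=2}^kS_j^2\le C\sum d_j^2\le CR^2$. □

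**Theorem 1.** *In settings (A) and (B), every reduced run satisfies*
$$S_n\le\Big(1+C\sqrt{\frac{\log n}{n}}\Big)\frac Rn+\frac{C}{\sqrt n}\qquad(n\ge2). \tag{3.8}$$
*Consequently, there is $C'=C'(\lambda,\gamma,\delta)$ such that Algorithm 1 has $r_n\le\varepsilon$ whenever $0<\varepsilon\le1$ and $n\ge C'(R/\varepsilon+1/\varepsilon^2)$.*

*Proof.* We may assume $S_n\ge R/n$. Then $S_2/S_n\le Cn$, because $r_1\le2R$. By (3.2), for $k<n$,
$$\eta_k^2\le C\log(S_k/S_{k+1}),\qquad \eta_k^2/S_k^2\le C(S_{k+1}^{-2}-S_k^{-2}).$$
With $\eta_n\le C$ and the Cauchy–Schwarz inequality, this yields
$$\sum_{k=2}^n\Big(1+\frac1{S_k}\Big)\eta_k\le C\sqrt{n\log n}+\frac{C\sqrt n}{S_n}. \tag{3.9}$$

Next,
$$1\le\frac{|p_k|}{S_k}+C\eta_k+2\Big(1+\frac1{S_k}\Big)(a_k-b_k). \tag{3.10}$$
If $d_k\ge S_k/2$, this follows from (2.3), (3.1) and $\coth x\le1+1/x$. If $d_k<S_k/2$, then $C\eta_k\ge1$ by (3.1).

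By (2.5) and (3.1), $a_k-b_k\le b_{k-1}-b_k+C\eta_k$. The weights $1+1/S_k$ are nondecreasing and $|b_k|\le1$. Summation by parts therefore bounds $\sum_{k=2}^n(1+1/S_k)(b_{k-1}-b_k)$ by $2(1+1/S_n)$. Also $\sum|p_k|\le R+C$ by (3.6). Summing (3.10) and using (3.9), we get
$$n-1\le\frac{R+C\sqrt n}{S_n}+C\sqrt{n\log n}.$$
This proves (3.8) for large $n$. For the remaining $n$, use $S_n\le S_2\le CR$. The last assertion follows from (3.3) and Remark 1. □

### 3.2. The exact upper bound

For $\omega\in[0,1]$, put
$$H(\omega)=\inf_{\alpha>0}\frac{e^\alpha-\omega}{\alpha}.$$
If $\omega<1$, the infimum is attained where $(1-\alpha)e^\alpha=\omega$, and it equals $e^\alpha$. Hence $H$ is continuous, $H(0)=e$, $H(1)=1$, and $E(R)=\tanh^2R/H(\tanh^2R)$. We read $(1-e^{-\xi})/\xi$ as $1$ at $\xi=0$.

**Theorem 2.** *Fix the parameters as in (A) or (B). Let $R_n>0$, with $R_n=o(n)$ in setting (B). Then Algorithm 1 satisfies*
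$$r_n\le(1+o(1))B_n(R_n),$$
*uniformly over the manifolds of that setting, all nonexpansive $F$, and all starting points within distance $R_n$ of a fixed point.*

*Proof.* By Remark 1, it suffices to treat reduced runs. Indeed, $B_{n'}(R)\sim B_n(R)$ uniformly in $R$ when $n'\sim n$.

Take any sequence of reduced runs with $n\to\infty$, and write $R=R_n$. By (3.3) and (3.8), $\tau r_n\le(1+o(1))S_n$. We pass to subsequences freely, and assume that
$$\tanh^2R\to\omega\in[0,1],\qquad \nu R^2/n\to\xi\in[0,\infty].$$
If $\xi=\infty$, then $B_n\sim R/(\tau n)$ and (3.8) finishes the proof. So let $\xi<\infty$, and put $\sigma=\tanh R/\sqrt{\nu n}$. We must show that
$$\liminf\frac{\sigma^2}{S_n^2}\ge H(\omega)\frac{1-e^{-\xi}}{\xi}. \tag{3.11}$$
We may assume that $\sigma^2/S_n^2$ has a finite limit.

*Step 1: Rescaling.* Fix $t_0>0$. In the rest of the proof, indices range over $[t_0n,n]$, and implied constants may depend on $t_0$ and on the sequence of runs. By Lemma 3 when $R\le1$, and by (3.8) when $R\ge1$, each $S_k$ is comparable to $\sigma$. Thus (3.2) gives
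$$\sum\eta_k^2=O(1),\qquad \sum\theta_k=O(\sqrt n),\qquad \sum\|w_k\|=O(\sigma\sqrt n). \tag{3.12}$$
Since $|p_k|\le d_k\tanh R$, we also have $\Psi_k-2\psi_k=o(\tanh^2R)$. For $k=\lceil tn\rceil$, set
$$U_n(t)=\frac{\sigma^2}{S_k^2},\qquad W_n(t)=\frac{1-e^{-\Psi_k}}{\tanh^2R}=\frac{\tanh^2\rho(x_k)}{\tanh^2R}+o(1),$$
$$G_n(t)=\frac{\psi_k}{n\sigma},\qquad P_n(t)=\frac{p_k}{\sigma}.$$
For large $n$, the functions $U_n$ and $W_n$ are monotone on $[t_0,1]$, by (3.2) and (3.5). The increments of $G_n$ from one index to the next are $O(1/n)$.

Helly's theorem, the Arzelà–Ascoli theorem and a diagonal argument give pointwise limits $U,W,G$ on $(0,1]$. Here $U$ is positive and nondecreasing, $W$ is nonincreasing with values in $[0,1]$, and $G$ is locally Lipschitz. By (3.1) and (3.12), $d_{\lceil tn\rceil}/\sigma\to U^{-1/2}$ in $L^1[t_0,1]$.

By (3.6), $\int P_n^-\to0$. Moreover, $\psi_k\le R\tanh R$, so $0\le G\le\sqrt\xi$. Hence $P=-G'$ satisfies
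$$P\ge0,\qquad \int_0^1P\le\sqrt\xi. \tag{3.13}$$

*Step 2: $P$ is nonincreasing, and $P_n\to P$ in $L^1[t_0,1]$.* If $\xi=0$, then $P=0$, and the claim follows from $\int P_n\to0$ and $\int P_n^-\to0$. Let $\xi>0$, so that $\sigma$ has order $n^{-1/2}$.

Fix $i<j$ and put
$$A_i=-\langle\nabla\psi(y_i),\exp_{y_i}^{-1}x_{i+1}\rangle,\qquad D_l=d(y_i,x_l).$$
Suppose that $l\ge i$ and $D_{l+1}\ge\log n$. Let $u$ be the unit vector at $y_i$ pointing to $x_{l+1}$. By (3.6), $\psi_{l+1}\le\psi(y_i)+O(1)$. Hence (2.1) gives
$$\|u+\nabla\psi(y_i)\|^2\le2\big(1+\langle\nabla\psi(y_i),u\rangle\big)=O(1/n).$$
Thus a distant later iterate is seen from $y_i$ in almost the same direction as $z$. Convexity of $d(\cdot,x_{l+1})$ and nonexpansiveness of $T$ now give
$$D_{l+1}-A_i-O(1/n)\le d(x_{i+1},x_{l+1})\le d(y_i,y_l)\le D_l+\lambda(D_l-D_{l-1})+O(1/n).$$
The last inequality is trivial in (A). In (B), it holds because the Hessian of $d(y_i,\cdot)$ is bounded outside the unit ball about $y_i$.

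Let $l_0$ be the last index in $[i,j]$ with $D_{l_0}<\log n$. Summing over $l_0\le l<j$ gives $(1-\lambda)D_j\le(j-i)A_i^++O(\log n)$. Therefore
$$\psi_i-\psi_j\le\frac{(j-i)A_i^+}{1-\lambda}+O(\log n). \tag{3.14}$$

We claim that $\sum_i|A_i-(1-\lambda)p_{i+1}|=O(1)$. In (A),
$$0\le A_i-p_{i+1}\le d_{i+1}(a_{i+1}-b_{i+1}),$$
and $\sum(a_k-b_k)\le2+\sum\theta_k=O(\sqrt n)$. In (B), the bounded Hessian of $\psi$ gives
$$A_i=p_{i+1}-\lambda p_i+O(1/n),\qquad p_{i+1}-p_i=O(\|w_{i+1}\|+1/n),$$
and (3.12) applies. This proves the claim.

Consequently, the nonnegative functions $\widetilde P_n(t)=A^+_{\lceil tn\rceil-1}/((1-\lambda)\sigma)$ satisfy $\widetilde P_n-P_n\to0$ in $L^1[t_0,1]$. In particular, $\int_{t_0}^1\widetilde P_n\to\int_{t_0}^1P$. By (3.14), for almost every $s$,
$$\liminf\widetilde P_n(s)\ge\sup_{t>s}\frac{G(s)-G(t)}{t-s}\ge P(s).$$
Fatou's lemma forces equality almost everywhere in the second inequality. Dominated convergence gives $\int(P-\widetilde P_n)^+\to0$, so $P_n\to P$ in $L^1[t_0,1]$.

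For each $t$, the quotient $(G(s)-G(t))/(t-s)$ is now at most $P(s)$ for almost every $s<t$. Its derivative in $s$ is therefore nonpositive almost everywhere. Hence $G$ is convex, and $P$ is nonincreasing.

*Step 3: Two differential inequalities.* Let $0<s<t\le1$, $i=\lceil sn\rceil$ and $j=\lceil tn\rceil$. Summing (2.4) and using (2.5), we get
$$\sum_{k=i}^{j-1}\sqrt{\frac{d_k^2-p_k^2}{\cosh d_k}}\le\tanh R\,\Big(\pi+\big(\sqrt{W(s)}+o(1)\big)\sum_{i<k<j}\theta_k\Big).$$
By (3.1), (3.2) and (3.12),
$$\sum_{i<k<j}\theta_k\le\Big(\frac{j-i}{\nu-o(1)}\cdot\frac{S_i^2-S_j^2}{S_j^2}\Big)^{1/2}+O(1).$$
Divide by $n\sigma=\tanh R\,\sqrt{n/\nu}$ and use Step 2. In the limit,
$$\Big(\int_s^t\sqrt{U^{-1}-P^2}\Big)^2\le W(s)\,(t-s)\,\frac{U(t)-U(s)}{U(s)}. \tag{3.15}$$
Similarly, (3.5) and $e^{-\Psi_j}-e^{-\Psi_i}\ge e^{-\Psi_i}(\Psi_i-\Psi_j)$ give
$$W(s)-W(t)\ge(1-\omega W(s))\int_s^tU^{-1}.$$
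Letting $t\downarrow s$, we obtain almost everywhere
$$WU'\ge1-P^2U,\qquad -W'\ge\frac{1-\omega W}{U}. \tag{3.16}$$

*Step 4: The case $\omega=1$.* Put $I(t)=\int_t^1P^2$ and $I_0(t)=\xi(1-t)$. The function $Ue^{-I}$ is nondecreasing. By (3.16) and $W\le1$, its derivative is at least $e^{-I}$ almost everywhere. Hence $U(1)\ge\int_0^1e^{-I}$.

Since $P$ is nonincreasing, (3.13) gives, for every $s$,
$$\int_s^1I=\int_s^1(t-s)P(t)^2\,dt\le\frac12\Big(\int_s^1P\Big)^2\le\frac\xi2(1-s)^2=\int_s^1I_0.$$
As $e^{-I_0}$ is positive and nondecreasing, integration by parts gives $\int_0^1e^{-I_0}(I_0-I)\ge0$. Using $e^{-I}\ge e^{-I_0}(1+I_0-I)$, we conclude that
$$U(1)\ge\int_0^1e^{-I_0}=\frac{1-e^{-\xi}}{\xi}.$$
This is (3.11).

*Step 5: The case $\omega<1$.* Now $\xi=0$ and $P=0$, and (3.15) shows that $W>0$ on $(0,1)$. Put $\Lambda(x)=\int_0^x(1-\omega y)^{-1}dy$ and fix $[s,t]\subset(0,1)$. By (3.16) and monotonicity, for $x\in[s,t]$,
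$$U(x)\le U(1)-\int_x^t\frac1W,\qquad W(x)\le\Lambda^{-1}\Big(\Lambda(1)-\int_s^x\frac1U\Big).$$
The right-hand sides define an order-preserving map on pairs of functions. Its iterates starting from $(U,W)$ increase and are bounded by $(U(1),1)$. Their limit is a positive pair $(\bar U,\bar W)$ for which both relations are equalities. Thus
$$\bar U'=1/\bar W,\qquad \bar W'=-(1-\omega\bar W)/\bar U,\qquad \bar W(s)=1,\qquad \bar U(t)=U(1).$$
Differentiation shows that $\alpha=(1/\bar W-\omega)/\bar U$ is a positive constant and that $\bar W'=-\alpha\bar W$. Therefore
$$U(1)=\frac{e^{\alpha(t-s)}-\omega}{\alpha}\ge(t-s)H(\omega).$$
Letting $s\to0$ and $t\to1$ proves (3.11). □

### 3.3. The matching lower bound

Write the metric of $\mathbb H^2$ as $d\varrho^2+J(\varrho)^2d\varphi^2$. In polar coordinates $J=\sinh$, and in Fermi coordinates about a geodesic $J=\cosh$. The isometry $(\varrho,\varphi)\mapsto(\varrho,\varphi-\ell)$ is a *rotation* in the first case and a *translation* in the second.

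Its displacement $r$ satisfies $\sinh(r/2)=J(\varrho)\sin(\ell/2)$ or $\sinh(r/2)=J(\varrho)\sinh(\ell/2)$, respectively. Hence $r=(1+o(1))\ell J(\varrho)$ as $\ell\to0$, uniformly for bounded $\varrho$.

**Lemma 4.** *Fix $\alpha>0$ and let $\ell^2=\alpha/(\nu\tau^2n)$. Apply Algorithm 1 to one of these isometries, starting at a point with $\varrho=\varrho_1>0$. As $n\to\infty$, the following hold.*

(i) *For the rotation, uniformly for bounded $\varrho_1$,*
$$r_n^2\sim\frac{\ell^2\tanh^2\varrho_1}{e^\alpha-\tanh^2\varrho_1}.$$

(ii) *For the translation, with $\varrho_1$ fixed,*
$$r_n^2\sim\frac{\ell^2}{1-e^{-\alpha}\tanh^2\varrho_1},\qquad \max_{k\le n}|\varphi(y_k)-\varphi(x_1)|\le(1+o(1))\tau\ell n.$$

*Proof.* Put $J_1=J(\varrho_1)$. Then $nr_1^2=O(J_1^2)$, so the run is reduced for large $n$. Lemma 2 gives $d_k,r_k=O(r_1)$ and
$$\sum_{k\le n}|\tau r_k-d_k|=O(r_1\sqrt n+nr_1^3)=o(nr_1). \tag{3.17}$$

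Let $Z=\cosh\varrho$ for the rotation and $Z=\sinh\varrho$ for the translation. Then $J^2=Z^2\mp1$, with the upper sign for the rotation. The function $Z$ is invariant under the isometry and satisfies $Z''=Z$ along unit speed geodesics. With $q_k=\log(Z(x_{k-1})/Z(x_k))$, we get
$$\frac{Z(y_k)}{Z(x_k)}=\frac{\sinh((1+\lambda_k)d_k)-e^{q_k}\sinh(\lambda_kd_k)}{\sinh d_k},\qquad \frac{Z(x_{k+1})}{Z(y_k)}=e^{-\chi(r_k)},$$
where the first quotient is $1$ if $d_k=0$. Expanding,
$$q_{k+1}=\lambda_kq_k+\frac{\beta\gamma}2r_k^2-\frac{\lambda_k(1+\lambda_k)}2d_k^2+O(q_k^2+r_1^4). \tag{3.18}$$
Since $q_1=0$, induction shows that $Z$ stays positive and that $q_k$ and $\log(Z(y_k)/Z(x_k))$ are $O(r_1^2)$.

Put $X_k=2\log Z(y_k)$. Sum (3.18), using (3.17) and the identity $\beta\gamma-\lambda(1+\lambda)\tau^2=(1-\lambda)\nu\tau^2$. Uniformly in $j\le n$,
$$X_j=X_1-\nu\tau^2\sum_{k<j}r_k^2+o(J_1^2). \tag{3.19}$$
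In particular, $\varrho$ stays bounded, and so
$$X_j=X_1-\frac\alpha n\sum_{k<j}(e^{X_k}\mp1)+o(J_1^2).$$
By Gronwall's inequality, $X_n=X(1)+o(J_1^2)$, where $X'=-\alpha(e^X\mp1)$ and $X(0)=X_1$. The solution satisfies
$$1\mp e^{-X(t)}=e^{\mp\alpha t}(1\mp e^{-X_1}).$$
Substituting into $r_n^2\sim\ell^2(e^{X_n}\mp1)$ gives both formulas for $r_n$.

For the translation, $\varphi$ changes along the $k$th edge by at most $(1+o(1))d_k/J(\varrho(y_k))$. The last claim therefore follows from (3.17). □

**Theorem 3.** *Let the parameters and $R_n$ be as in Theorem 2. There are nonexpansive mappings $F_n:\mathbb H^2\to\mathbb H^2$, and starting points within distance $R_n$ of their fixed point sets, for which Algorithm 1 has*
$$r_n\ge(1-o(1))B_n(R_n).$$

*Proof.* It suffices to bound the supremum of $r_n$ from below along subsequences on which $\tanh^2R\to\omega$ and $\nu R^2/n\to\xi$, where $R=R_n$.

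If $\omega<1$, use the rotation with $\varrho_1=R$ and the value of $\alpha$ that attains $H(\omega)$.

If $\omega=1$ and $\xi=0$, use the rotation with a fixed $\varrho_1$ and the best $\alpha$. Then $\nu\tau^2nr_n^2\to E(\varrho_1)$, which is arbitrarily close to $1$ for large $\varrho_1$.

If $\xi>0$, use Fermi coordinates and set
$$F(\varrho,\varphi)=\big(\varrho,(\varphi-\ell)^+\big),\qquad x_0=x_1=(\varrho_1,R-\varrho_1).$$
This mapping does not increase the length of any curve, and it fixes $(0,0)$. The starting point lies within distance $R$ of $(0,0)$. As long as $\varphi(y_k)\ge\ell$, the run coincides with that of the translation.

If $\xi<\infty$, fix $\varrho_1>0$ and $0<\alpha<\xi$, and take $\ell$ as in Lemma 4. Then $\tau\ell n/R\to\sqrt{\alpha/\xi}<1$, so the two runs coincide up to time $n$ when $n$ is large. Apply Lemma 4(ii), and then let $\varrho_1\to\infty$ and $\alpha\uparrow\xi$.

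If $\xi=\infty$, take $\varrho_1=0$ and $\ell=cR/(\tau n)$ with $0<c<1$. The run of the translation stays on the axis and satisfies $d_{k+1}=\lambda_kd_k+\beta\ell\le\tau\ell$. For large $n$, it follows that $\varphi(y_k)\ge\ell$ for all $k\le n$, so $r_n=\ell$. Let $c\uparrow1$. □

## 4. Applications

### 4.1. The summable safeguard

Let $B_n^0$ denote (1.5) with $\lambda=0$, that is, with $\tau=\beta$ and $\nu=\gamma/\beta$. By Theorems 2 and 3, it is the asymptotic worst case of the plain Mann algorithm. No choice of inertia allowed by (1.3) improves on it.

**Theorem 4.** *Fix $\gamma\in(0,1)$, $\bar\lambda\in[0,1)$ and a nonnegative summable sequence $\{\epsilon_k\}$. Let $\inf_nR_n>0$. There are nonexpansive mappings $F_n:\mathbb H^2\to\mathbb H^2$, and points $x_0=x_1$ within distance $R_n$ of their fixed point sets, such that*
$$r_n\ge(1-o(1))B_n^0(R_n)$$
*uniformly over all runs of (1.2) that obey (1.3).*

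*Proof.* We first show that Lemma 4 holds for these runs, with $\tau=\beta$, $\nu=\gamma/\beta$ and $\varrho_1$ in a compact subset of $(0,\infty)$. Here $r_1$ has order $n^{-1/2}$.

Suppose that $j\le n$ and $r_k\le2r_1$ for all $k<j$. Since $|d_{k+1}-\beta r_k|\le\lambda_kd_k$, we have $d_k=O(r_1)$ for $k\le j$. Dominated convergence and the Cauchy–Schwarz inequality give
$$\sum_{k\le j}\lambda_kd_k^2\le\sum_k\min\{\epsilon_k,O(1/n)\}=o(1),\qquad \sum_{k\le j}\lambda_kd_k=o(\sqrt n). \tag{4.1}$$
Formula (3.18) still holds and gives $q_k=O(r_1^2)$. Multiply it by $\lambda_{k+1}$ and use $\lambda_{k+1}\beta^2r_k^2\le2\lambda_{k+1}d_{k+1}^2+2\lambda_kd_k^2$. We obtain
$$\lambda_{k+1}|q_{k+1}|\le\bar\lambda\,\lambda_k|q_k|+O(\lambda_{k+1}d_{k+1}^2+\lambda_kd_k^2+n^{-2}).$$
Hence $\sum_{k\le j}\lambda_k|q_k|=o(1)$, and summing (3.18) yields (3.19).

In particular, $X_j\le X_1+o(1)$, so $r_j\le2r_1$ for large $n$. By induction, (3.19) holds up to time $n$, and the formulas for $r_n$ follow as before. The bound on $\varphi$ follows from (4.1) and $|d_{k+1}-\beta r_k|\le\lambda_kd_k$.

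The proof of Theorem 3 now applies whenever $\xi<\infty$. If $\xi=\infty$, use the same example on the axis. There $d_k\ge\beta\ell$ for $k\ge2$, so $\lambda_kd_k\le\epsilon_k/(\beta\ell)$. The distance travelled is at most
$$n\beta\ell+O(1/\ell)=(c+o(1))R.$$
Thus again $r_n=\ell$ for large $n$. □

### 4.2. Choice of the parameters

**Corollary 1.** *Fix parameters as in (B), let $R=R_n=o(n)$, and compare worst-case residuals on real hyperbolic spaces as $n\to\infty$.*

(i) *The ratio of the worst case of Algorithm 1 to that of the Mann algorithm with the same $\gamma$ is asymptotic to*
$$(1-\lambda)\left(\frac{1-e^{-\gamma R^2/(\beta n)}}{1-e^{-\nu R^2/n}}\right)^{1/2}. \tag{4.2}$$
*This expression is at least $1-\lambda$, and it tends to $1-\lambda$ when $R^2/n\to\infty$.*

(ii) *The Mann algorithm with weight $\gamma'=1-\tau$ is asymptotically at least as good as Algorithm 1. It is better by a factor bounded away from one when $R^2=O(n)$.*

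*Proof.* Part (i) follows from Theorems 2 and 3 and from $\nu<\gamma/\beta$.

For (ii), the condition $\nu>0$ implies $\tau<1$, so $\gamma'\in(0,1)$. By (1.4), the Mann algorithm with weight $\gamma'$ has the same value of $\tau$, while $\nu$ is replaced by $\nu'=\nu+2\lambda^2/(1-\lambda)>\nu$. The quotient $(1-e^{-\nu x})/(1-e^{-\nu'x})$ is less than one for $x>0$ and tends to $\nu/\nu'<1$ as $x\to0$. □

## 5. Numerical illustration

Let $\gamma=1/2$. Then $\nu=(1-3\lambda)/(1-\lambda)$, so setting (B) requires $\lambda<1/3$. Table 1 evaluates (4.2) for two of the inertial parameters tested in [1]. Its entries are values of the formula, not results of simulations.

**Table 1.** Limiting ratio of the inertial to the plain worst-case residual.

| $R^2/n$ | $\to0$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|---|
| $\lambda=0.1$ | 1.02 | 0.97 | 0.90 | 0.90 |
| $\lambda=0.3$ | 1.85 | 1.53 | 0.80 | 0.70 |

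For this weight, inertia improves the worst case while $R\ll n\ll R^2$ and worsens it once $n\gg R^2$.

## 6. Conclusions

Curvature at most $-1$ lowers the iteration complexity of the constant-weight Mann algorithm from order $R^2/\varepsilon^2$ to $O(R/\varepsilon+1/\varepsilon^2)$, and (1.5) is its asymptotically exact worst case. In setting (B) with $R=o(n)$, the same formula measures the effect of inertia. Inertia multiplies the worst residual by a factor that is asymptotically no smaller than $1-\lambda$, and a change of weight achieves at least as much. For $R$ bounded away from zero, the summable safeguard removes this gain.

Our upper bounds do not cover variable weights, parameters with $\nu\le0$, or inertia on manifolds of variable curvature.
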